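# Rate-Optimal Swap Regret for Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether $\widetilde O(\sqrt K)$ regret over $K$ episodes is possible in adversarial linear Markov Decision Processes when the benchmark may rewrite the learner's actions separately in every state. We show that it is. With unknown dynamics and full-information feedback, our algorithm has swap regret $\widetilde O(dH^2\sqrt{(d+A)K})$, where $d$ is the dimension, $H$ the horizon and $A$ the number of actions. To our knowledge, no sublinear bound independent of the number of states was known. The guarantee extends to benchmarks with $m$ states of memory, and we prove that its dependence on $A$, $m$ and $K$ is optimal up to logarithmic factors. The algorithm is not computationally efficient.

## 1 Introduction

Policy optimization handles adversarial losses in a Markov Decision Process (MDP) by running an online learner at every state. In linear MDPs (Jin et al., 2020), the resulting policies must also be simple enough to evaluate from past data. Sherman, Cohen, Koren and Mansour (2024) met both requirements and obtained the optimal $\widetilde O(\sqrt K)$ rate. They arranged for the sum of all past action-value estimates to collapse into one linear function and a few bonuses, which keeps every policy in a class of small capacity.

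This collapse is tied to the benchmark, a single fixed policy. The classical stronger benchmark is *swap regret* (Blum and Mansour, 2007), which underlies correlated equilibrium. In an MDP, it compares the learner with every rule of the form "whenever you were about to take action $a$ in state $s$, take $\sigma(s,a)$ instead" (Erez et al., 2023). The standard swap-regret learner weights past action values by its own state-dependent probabilities, so its sums do not collapse. The comparator is also much richer, since $\sigma$ is an arbitrary function on a possibly infinite state space.

Can a learner confined to a low-capacity policy class have $\widetilde O(\sqrt K)$ swap regret? We show that it can. Each policy we play is the softmax of a *single* optimistic action-value function.

### 1.1 Summary of contributions

We work in the full-information model of Sherman et al., with an adaptive adversary. We also allow the swap rule to carry one of $m$ memory states through the episode. Ordinary swap regret is the case $m=1$.

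- **Upper bound (Theorem 1).** One algorithm guarantees, for all $m$ simultaneously, swap regret
$$\widetilde O\Big(H^2\sqrt{(d^3+d^2A+dAm)K}\Big).$$
When $A,m\le d$, this is $\widetilde O(\sqrt{d^3H^4K})$, the leading term that Cassel and Rosenberg (2024) obtain against a fixed policy.
- **Lower bound (Theorem 2).** For large $K$, swap regret $\widetilde\Omega(\sqrt{dAmK})$ is unavoidable, even with known dynamics, logarithmic horizon and an oblivious adversary. Thus the dependence on $A,m,K$ is optimal up to logarithms. So is the dependence on $d$ when $m\ge d^2$.

Unlike the algorithms of those two papers, ours is inefficient: it maintains exponentially many weights and solves a fixed-point problem. We leave open computational efficiency, bandit feedback, the optimal power of $H$, and the optimal power of $d$ for small $m$.

### 1.2 Overview of techniques

Controlling swap regret separately at each state is not enough. Let $H=2$, and let the first action choose between states $0$ and $1$. In either state, action $a\in\{0,1\}$ costs $\mathbb 1\{a\ne k \bmod 2\}$ in episode $k$. Suppose the learner moves to state $k\bmod 2$ and acts uniformly there. For even $K$, every state has zero swap regret with respect to its action values. Yet the rule "in state $s$ take action $s$" saves $K/2$.

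We therefore replace local updates with a global forecast. The learner predicts the next loss vector and runs optimistic value iteration on the prediction. No swap rule gains much on the predicted losses. It remains to ensure that the prediction errors cancel over time when they are evaluated by the swapped policies. This must hold for every swap rule, although the dynamics are unknown.

The main step shows that a swap rule and the dynamics can be compressed *together*. All transition distributions at one step have density at most $d$ with respect to a common measure. Sampling $n$ states per step from this measure gives a finite *sketch*, which approximates the value of any swapped policy to within $\widetilde O(\sqrt{dH^3/n})$. The sketch can be described in $\widetilde O(nHA(d+m))$ bits.

The learner never samples a sketch. It makes its forecasts pass a test for every possible one. A single resolution would give regret $K^{3/4}$, and chaining over $n$ gives $\sqrt K$.

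### 1.3 Additional related work

**Linear MDPs with adversarial losses.** Under full information, Zhong and Zhang (2023) obtained $\widetilde O(K^{3/4})$ regret. Sherman et al. (2024) improved this to $\widetilde O(d^2H^{7/2}\sqrt K)$, and Cassel and Rosenberg (2024) to $\widetilde O(\sqrt{d^3H^4K}+\sqrt{dH^5K})$. Under bandit feedback, the $\sqrt K$ rate was first obtained inefficiently (Liu et al., 2024), and recently in polynomial time (Liu et al., 2026; Kulkarni et al., 2026; Levy et al., 2026). All these bounds compare with a fixed policy.

**Swap regret.** Erez et al. (2023) study the case $m=1$ in tabular Markov games. They obtain sublinear regret when all players run their algorithm, and they confront the time-varying state weights illustrated above. General reductions (Stoltz and Lugosi, 2007) pay for the log-size of the rule class, which here grows with the number of states.

Our lower bound borrows nested time scales from Dagan et al. (2024) and Peng and Rubinstein (2024), early stopping from Qiao and Valiant (2021), and a final random-sign argument from Blum and Mansour (2007). Daskalakis et al. (2024) give low-dimensional lower bounds for rules that see the learner's entire strategy. Our rules see it one action at a time.

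**Forecasting.** Obtaining swap regret by responding to forecasts goes back to Foster and Vohra (1997). Noarov et al. (2023) and Roth and Shi (2024) show that it suffices to be unbiased on decision-relevant tests. Our forecaster is an instance of defensive forecasting (Vovk et al., 2005; see also Kakade and Foster, 2004), combined with chaining (Cesa-Bianchi and Lugosi, 1999). The sketches use Maurey's sampling method (Pisier, 1981), random Bellman operators (Rust, 1997) and barycentric spanners (Awerbuch and Kleinberg, 2008). Our contribution is a small family of tests that covers all swap rules and all linear dynamics at once.

## 2 Preliminaries

**Episodic linear MDPs.** The state space $\mathcal S$ is measurable, the action set $\mathcal A$ has $A\ge2$ elements, and every episode starts at $s_1$ and lasts $H$ steps.

**Definition 1 (Linear MDP).** There are known features with $\|\phi(s,a)\|\le1$ and unknown $\mathbb R^d$-valued measures $\psi_h$ such that $\mathbb P_h(\cdot|s,a)=\phi(s,a)^\top\psi_h$ for all $s,a$ and $h<H$. Moreover, $\|\int f\,\mathrm d\psi_h\|\le\sqrt d$ whenever $\|f\|_\infty\le1$. The loss at step $h$ is $\phi(s,a)^\top g_h$, where $g_h$ belongs to
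$$\mathcal G:=\big\{g\in\mathbb R^d:\ \|g\|\le\sqrt d,\ \ |\phi(s,a)^\top g|\le1\ \text{ for all } s,a\big\}.$$

**Problem setup.** In episode $k$, the learner chooses a Markov policy $\pi^k$. The adversary sees $\pi^k$ and the history, and chooses $g^k\in\mathcal G^H$. The learner then rolls out $\pi^k$ and observes $g^k$ and the trajectory $(s_h^k,a_h^k)_{h\le H}$.

**Definition 2 (Swap rule).** A swap rule with memory $m$ is a sequence of measurable maps $\sigma_h:\mathcal S\times[m]\times\mathcal A\to\mathcal A\times[m]$. The swapped policy $\sigma\diamond\pi$ starts with $z_1=1$. At step $h$ it draws $a_h\sim\pi_h(\cdot|s_h)$, computes $(b_h,z_{h+1})=\sigma_h(s_h,z_h,a_h)$, and executes $b_h$.

**Learning objective.** Let $V^\pi(g)$ be the expected total loss of $\pi$ under $g=(g_1,\dots,g_H)$. It is linear in $g$. We wish to bound
$$\mathrm{Swap}_m:=\sup_{\sigma\text{ with memory }m}\ \sum_{k=1}^K\Big(V^{\pi^k}(g^k)-V^{\sigma\diamond\pi^k}(g^k)\Big).$$
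Rules that ignore $a_h$ implement fixed policies, so $\mathrm{Swap}_1$ is at least the usual regret.

**Additional notation.** We write $\phi_h^k=\phi(s_h^k,a_h^k)$ and $\iota=\log(2dHAK/\delta)$. The map $\mathrm{clip}_B$ projects onto $[-B,B]$, and $\lesssim$ hides universal constants.

The set $\mathcal G$ is compact, convex and symmetric, and it contains the Euclidean unit ball. Hence $\|y\|_*:=\max_{g\in\mathcal G}y^\top g$ is a norm. Definition 1 gives
$$\|\phi(s,a)\|_*\le1,\qquad \int f\,\mathrm d\psi_h\in\|f\|_\infty\,\mathcal G. \tag{1}$$

## 3 Algorithm and Main Result

The algorithm consists of a planner and a forecaster. The planner is least-squares value iteration (Jin et al., 2020), applied to a forecast $q\in\mathcal G^H$.

Let $\Lambda_{k,h}=I+\sum_{i<k}\phi_h^i(\phi_h^i)^\top$. Starting from $\widetilde V_{H+1}=0$, the routine $\mathrm{Plan}_k(q)$ computes, for $h=H,\dots,1$,
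$$
\begin{aligned}
w_h&=q_h+\Lambda_{k,h}^{-1}\sum_{i<k}\phi_h^i\,\widetilde V_{h+1}(s_{h+1}^i),\\
F_h(x)&=\mathrm{clip}_{H-h+1}\big(x^\top w_h-\beta\|x\|_{\Lambda_{k,h}^{-1}}\big),\\
\widetilde V_h(s)&=\min_aF_h(\phi(s,a)).
\end{aligned}
$$
It returns $F=(F_h)_{h\le H}$. The vectors $w_h$ are continuous in $q$, and $\|w_h\|\le\sqrt d+HK$. Thus each $F_h$ is $L$-Lipschitz for $L:=\sqrt d+HK+\beta$.

For any list of vectors $x=(x_a)_{a\in\mathcal A}$, define
$$\pi_h^F(a|x)\propto\exp(-KF_h(x_a)).$$
At a state $s$, the policy $\pi^F$ uses the list $\phi(s,\cdot)$.

> **Algorithm 1: Forecast and Plan**
>
> For $k=1,\dots,K$:
> 1. Obtain a distribution $\rho^k$ on $\mathcal G^H$ from Algorithm 2, and let $q^k$ be its mean.
> 2. Compute $F^k=\mathrm{Plan}_k(q^k)$ and roll out $\pi^k=\pi^{F^k}$.
> 3. Store the trajectory and pass $g^k$ to Algorithm 2.

**Theorem 1.** Let $\delta\in(0,1)$ and $\beta=c_\beta dH\sqrt\iota$, where $c_\beta$ is the universal constant of Lemma 3. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $m\ge1$,
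$$\mathrm{Swap}_m\lesssim H^2\iota^2\sqrt{(d^3+d^2A+dAm)K}.$$

**Theorem 2.** Let $S,m\ge1$ and $A\ge2$ be powers of two with $N:=SAm/2\ge2$, and let $D=\log_2N$. Let $K\ge144N^3(72D)^{2D+2}$ be a multiple of $N$. There is a linear MDP with $A$ actions, $d=4S+2\log_2A$ and $H=\log_2(Sm)+1$ with the following property. For every learner, even one that is randomized and knows the dynamics, some fixed loss sequence gives
$$\mathbb E[\mathrm{Swap}_m]\ge\sqrt{SAmK}/160.$$

Theorem 2 is proved in Appendix B. Its threshold on $K$ is $N^{O(\log\log N)}$, so the factor $\sqrt{SAm}$ cannot be absorbed into logarithms of $K$.

The theorem also shows that linearity of the dynamics is needed for more than estimation. With known dynamics, local mirror descent competes with fixed policies in any MDP, with no dependence on its dimension (Even-Dar et al., 2009). Swap regret grows with the dimension even when $A=2$ and $m=1$.

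### 3.1 Sketches and the forecaster

Set
$$J=\lceil\log_2K\rceil,\qquad \lambda=\log(4K(J+1)),\qquad \tau=\frac1{32HK^2L},$$
$$n_j=4^j\lceil100dH\lambda\rceil,\qquad r_j=6H2^{-j}\qquad(0\le j\le J).$$
Let $\mathcal X$ be a Euclidean $\tau$-net of the feature set $\{\phi(s,a)\}$, and let $\mathcal U$ be a $\tau$-net of the dilated set $d\mathcal G$. Each net is a subset of the set it covers. We can take $|\mathcal X|\le(1+2/\tau)^d$ and $|\mathcal U|\le(1+2d^{3/2}/\tau)^d$.

A *sketch* of width $n$ and memory $m$ specifies, for each $h\in[H]$ and $i\in[n]$,
$$u_{h,i}\in\mathcal U,\qquad x_{h,i}\in\mathcal X^{\mathcal A},\qquad \sigma_{h,i}:[m]\times\mathcal A\to\mathcal A\times[m].$$
These stand for one state's transition density, features and swap table. Given $F$, the sketch $\theta$ propagates weights forward from $\omega_{1,i}(z)=\mathbb 1\{z=1\}$ by
$$
y_h(z')=\frac1n\sum_{i=1}^n\ \sum_{z,a,b:\ \sigma_{h,i}(z,a)=(b,z')}\omega_{h,i}(z)\,\pi_h^F(a|x_{h,i})\,x_{h,i,b},
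\qquad \omega_{h+1,i}(z)=y_h(z)^\top u_{h+1,i}. \tag{2}
$$
Its value is $\widehat V^\theta(F,g):=\sum_{h,z}y_h(z)^\top g_h$, which is linear in $g$.

Let $\Theta_{j,m}$ be the set of sketches of width $n_j$ and memory $m$. Let $\Theta_{-1,m}$ contain a single empty sketch, of value zero. These sets do not depend on the dynamics.

**Lemma 1 (Sketching).** For any linear dynamics, any rule $\sigma$ with memory $m$, and any $0\le j\le J$, there is a distribution on $\Theta_{j,m}$ with the following property. For every $L$-Lipschitz $F$ and every $g\in\mathcal G^H$,
$$\Pr_\theta\Big(\big|\widehat V^\theta(F,g)-V^{\sigma\diamond\pi^F}(g)\big|>H2^{-j}\Big)\le\frac1{K(J+1)}.$$

For $0\le j\le J$ and $m\in[K]$, define the set of *tests* $\mathcal T_{j,m}=\{\pm1\}\times\Theta_{j,m}\times\Theta_{j-1,m}$. Let $\rho$ be a distribution on $\mathcal G^H$ with mean $q$, and let $F=\mathrm{Plan}_k(q)$. The payoff of the test $T=(\epsilon,\theta,\theta')\in\mathcal T_{j,m}$ on the outcome $g$ is
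$$\Delta_k^T(\rho,g)=\epsilon\int\mathrm{clip}_1\left(\frac{\widehat V^\theta(F,g-g')-\widehat V^{\theta'}(F,g-g')}{r_j}\right)\rho(\mathrm dg').$$

> **Algorithm 2: Forecaster**
>
> For each $T\in\mathcal T_{j,m}$, set $c_T=\log\big(K(J+1)|\mathcal T_{j,m}|\big)$, $\ \eta_T=\min\{1/2,\sqrt{c_T/K}\}$ and $Z_1^T=e^{-c_T}$.
>
> For $k=1,\dots,K$:
> 1. Output $\rho^k$ such that $\sum_TZ_k^T\eta_T\,\Delta_k^T(\rho^k,g)\le0$ for all $g\in\mathcal G^H$.
> 2. Observe $g^k$ and set $Z_{k+1}^T=Z_k^T\big(1+\eta_T\Delta_k^T(\rho^k,g^k)\big)$.

The sum in step 1 runs over all $j$ and $m$. If several distributions qualify, any measurable choice will do.

**Lemma 2.** Step 1 is always feasible. On every run, every test $T$ satisfies
$$\Big|\sum_{k=1}^K\Delta_k^T(\rho^k,g^k)\Big|\le2\sqrt{c_TK}.$$

Both lemmas are proved in Appendix A.

## 4 Proof of Main Theorem

Only the planner requires a high-probability event. Write $\widetilde V_h^k$ for the functions computed by $\mathrm{Plan}_k(q^k)$, and let $b_h^k(s,a)=\beta\|\phi(s,a)\|_{\Lambda_{k,h}^{-1}}$.

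**Lemma 3 (The good event).** For a sufficiently large universal constant $c_\beta$, the following hold with probability at least $1-\delta$. For all $k,h,s,a$,
$$0\le\phi(s,a)^\top q_h^k+\mathbb P_h\widetilde V_{h+1}^k(s,a)-F_h^k(\phi(s,a))\le2b_h^k(s,a), \tag{3}$$
and for all $h$,
$$\sum_{k=1}^K\mathbb E_{\pi^k}\big[b_h^k(s_h,a_h)\big]\le3\beta\sqrt{dK\iota}. \tag{4}$$

The proof is in Appendix A.3.

**Lemma 4 (Regret decomposition).** With both suprema taken over rules with memory $m$,
$$\mathrm{Swap}_m\le\underbrace{\sup_\sigma\sum_{k}\Big(V^{\pi^k}(q^k)-V^{\sigma\diamond\pi^k}(q^k)\Big)}_{\text{Planning}}+2\,\underbrace{\sup_\sigma\Big|\sum_kV^{\sigma\diamond\pi^k}(g^k-q^k)\Big|}_{\text{Forecast}}.$$

*Proof.* Write $g^k=q^k+(g^k-q^k)$, use linearity of the value, and note that the identity is a swap rule. ∎

*Proof of Theorem 1.* Since $\mathrm{Swap}_m\le2HK$, we may assume $m\le K$. We work on the good event.

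**Planning term.** By the left inequality in (3), every action $a$ satisfies
$$\widetilde V_h^k(s)\le\phi(s,a)^\top q_h^k+\mathbb P_h\widetilde V_{h+1}^k(s,a).$$
Telescoping along a trajectory of $\sigma\diamond\pi^k$ gives $\widetilde V_1^k(s_1)\le V^{\sigma\diamond\pi^k}(q^k)$ for every $\sigma$.

The softmax satisfies $\sum_a\pi_h^k(a|s)F_h^k(\phi(s,a))\le\widetilde V_h^k(s)+(\log A)/K$. Combining this with the right inequality in (3) and telescoping along $\pi^k$ gives
$$V^{\pi^k}(q^k)\le\widetilde V_1^k(s_1)+\frac{H\log A}K+2\sum_h\mathbb E_{\pi^k}\big[b_h^k(s_h,a_h)\big].$$
By (4),
$$\text{Planning}\le H\log A+6\beta H\sqrt{dK\iota}\lesssim H^2\iota\sqrt{d^3K}.$$

**Forecast term.** Fix the entire run, and then fix any rule $\sigma$, which may depend on the run. Draw $\theta_0,\dots,\theta_J$ from the distributions of Lemma 1, and let $\theta_{-1}$ be the empty sketch. Probabilities and expectations below refer only to these draws.

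For $k\in[K]$ and $g'\in\mathcal G^H$, put
$$v=V^{\sigma\diamond\pi^k}(g^k-g'),\qquad v_j=\widehat V^{\theta_j}(F^k,g^k-g'),\qquad \bar v=\sum_{j=0}^Jr_j\,\mathrm{clip}_1\Big(\frac{v_j-v_{j-1}}{r_j}\Big).$$
Apply Lemma 1 to $(g^k-g')/2\in\mathcal G^H$. With probability at least $1-1/K$, we have $|v_j-v|\le2H2^{-j}$ for all $0\le j\le J$.

On this event $|v_j-v_{j-1}|\le r_j$ for every $j$, where the case $j=0$ uses $|v|\le2H$ and $v_{-1}=0$. No clipping occurs, so $\bar v=v_J$ and $|\bar v-v|\le2H/K$. Off this event, $|\bar v-v|\le\sum_jr_j+2H\le14H$. Hence $\mathbb E|\bar v-v|\le16H/K$.

Now integrate over $g'\sim\rho^k$ and sum over $k$. With $T_j=(+1,\theta_j,\theta_{j-1})$, Lemma 2 gives
$$\Big|\sum_kV^{\sigma\diamond\pi^k}(g^k-q^k)\Big|\le16H+\mathbb E\sum_{j=0}^Jr_j\Big|\sum_k\Delta_k^{T_j}(\rho^k,g^k)\Big|\le16H+2\sum_{j=0}^Jr_j\sqrt{c_{T_j}K}.$$
The number $c_{T_j}$ depends only on $j$ and $m$. Counting sketches,
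$$\log|\Theta_{j,m}|\le n_jH\big(\log|\mathcal U|+A\log|\mathcal X|+Am\log(Am)\big)\lesssim4^jdH^2A(d+m)\iota^2,$$
and $c_{T_j}$ obeys the same bound. After taking the square root, the factor $4^j$ cancels the decay of $r_j$. Since $J+1\lesssim\iota$,
$$\text{Forecast}\lesssim H^2\iota^2\sqrt{dA(d+m)K}.$$

**Concluding the proof.** Substitute both bounds into Lemma 4. The good event does not depend on $m$, so the result holds for all $m$ simultaneously. ∎

## References

- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- A. Blum and Y. Mansour (2007). From external to internal regret. *JMLR*.
- A. Cassel and A. Rosenberg (2024). Warm-up free policy optimization: Improved regret in linear Markov decision processes. arXiv:2407.03065.
- N. Cesa-Bianchi and G. Lugosi (1999). On prediction of individual sequences. *Annals of Statistics*.
- Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich (2024). From external to swap regret 2.0. *STOC*.
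- C. Daskalakis, G. Farina, N. Golowich, T. Sandholm and B. H. Zhang (2024). A lower bound on swap regret in extensive-form games. Preprint.
- L. Erez, T. Lancewicki, U. Sherman, T. Koren and Y. Mansour (2023). Regret minimization and convergence to equilibria in general-sum Markov games. *ICML*.
- E. Even-Dar, S. Kakade and Y. Mansour (2009). Online Markov decision processes. *Mathematics of Operations Research*.
- K. Fan (1972). A minimax inequality and applications. *Inequalities III*.
- D. Foster and R. Vohra (1997). Calibrated learning and correlated equilibrium. *Games and Economic Behavior*.
- D. Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
- C. Jin, Z. Yang, Z. Wang and M. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- S. Kakade and D. Foster (2004). Deterministic calibration and Nash equilibrium. *COLT*.
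- A. Kulkarni, K. Nguyen, W. Chang and Y. Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*.
- O. Levy, A. Rosenberg, A. Cohen and Y. Mansour (2026). Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.
- H. Liu, C.-Y. Wei and H. Zhou (2026). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- H. Liu, C.-Y. Wei and J. Zimmert (2024). Towards optimal regret in adversarial linear MDPs with bandit feedback. arXiv:2310.11550.
- G. Noarov, R. Ramalingam, A. Roth and S. Xie (2023). High-dimensional prediction for sequential decision making. Preprint.
- B. Peng and A. Rubinstein (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.
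- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
- M. Qiao and G. Valiant (2021). Stronger calibration lower bounds via sidestepping. *STOC*.
- A. Roth and M. Shi (2024). Forecasting for swap regret for all downstream agents. *EC*.
- J. Rust (1997). Using randomization to break the curse of dimensionality. *Econometrica*.
- U. Sherman, A. Cohen, T. Koren and Y. Mansour (2024). Rate-optimal policy optimization for linear Markov decision processes. *ICML*; arXiv:2308.14642.
- G. Stoltz and G. Lugosi (2007). Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*.
- V. Vovk, A. Takemura and G. Shafer (2005). Defensive forecasting. *AISTATS*.
- H. Zhong and T. Zhang (2023). A theoretical analysis of optimistic proximal policy optimization in linear Markov decision processes. arXiv:2305.08841.

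## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 1

We first construct the measure from which states are sampled.

**Lemma 5.** For each $h<H$, there are a probability measure $\nu_h$ on $\mathcal S$ and a map $u_h:\mathcal S\to d\mathcal G$ such that $\psi_h(\mathrm ds)=u_h(s)\nu_h(\mathrm ds)$. Moreover, $\mathbb E_{\nu_h}|y^\top u_h|\le\|y\|_*$ for all $y$.

*Proof.* By (1), the signed measure $y^\top\psi_h$ has total variation at most $\|y\|_*$. Choose $e_1,\dots,e_d$ in the unit ball of $\|\cdot\|_*$ to maximize the absolute determinant. By Cramer's rule, every $y=\sum_i\alpha_ie_i$ has $|\alpha_i|\le\|y\|_*$.

The measure $\sum_i|e_i^\top\psi_h|$ has mass in $(0,d]$. Let $\nu_h$ be its normalization, and let $u_h$ be the density of $\psi_h$ with respect to $\nu_h$. After modifying $u_h$ on a null set, $\sum_i|e_i^\top u_h|\le d$ everywhere. Thus $|y^\top u_h(s)|\le d\|y\|_*$ for all $y$, which means $u_h(s)\in d\mathcal G$. The last claim restates the total variation bound. ∎

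*Proof of Lemma 1.* Let $n=n_j$. Set $s_{1,i}=s_1$, and for $h\ge2$ draw $s_{h,i}\sim\nu_{h-1}$ independently. Let $\tilde\phi$ and $\tilde u_h$ be the roundings of $\phi$ and $u_h$ to $\mathcal X$ and $\mathcal U$. Define the sketch by
$$x_{h,i}=\tilde\phi(s_{h,i},\cdot),\qquad\sigma_{h,i}=\sigma_h(s_{h,i},\cdot,\cdot),\qquad u_{h,i}=\tilde u_{h-1}(s_{h,i}),$$
with the unused $u_{1,i}$ chosen arbitrarily. Its distribution does not depend on $F$ or $g$, which we now fix. Write $\mathbb E_h$ for expectation given the samples of the steps before $h$.

**The total weight stays bounded.** Let $M_h=\sum_z\|y_h(z)\|_*$. For $h\ge2$, let
$$W_{h,i}=\frac{\sum_z|\omega_{h,i}(z)|}{M_{h-1}},$$
with $0/0=0$. Since $u_{h,i}\in d\mathcal G$, we have $0\le W_{h,i}\le d$. Since $\tilde u_{h-1}-u_{h-1}\in\tau\mathcal G$, Lemma 5 gives $\mathbb E_hW_{h,i}\le1+\tau$. Hence $\mathbb E_hW_{h,i}^2\le2d$.

By (1) and (2), $M_1\le1$ and $M_h\le M_{h-1}\cdot\frac1n\sum_iW_{h,i}$. Using $x\le e^{x-1}$,
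$$M_h\le\exp\Big(H\tau+\frac1n\sum_{t=2}^h\sum_i(W_{t,i}-\mathbb E_tW_{t,i})\Big).$$
The martingale in the exponent has increments bounded by $d/n$ and total conditional variance at most $2dH/n$. By Lemma 6, with probability at least $1-2e^{-\lambda}$, the exponent is at most
$$H\tau+2\sqrt{dH\lambda/n}+d\lambda/n<\log2$$
for all $h$. In that case $M_h\le2$ for all $h$.

**Errors propagate through the true dynamics.** Define $v_H(z)=g_H$ and, going backward,
$$f_h(s,z)=\sum_a\pi_h^F(a|s)\,\phi(s,b)^\top v_h(z'),\qquad v_{h-1}(z)=g_{h-1}+\int f_h(s,z)\,\psi_{h-1}(\mathrm ds),$$
where $(b,z')=\sigma_h(s,z,a)$ inside the sum. These are the Bellman equations of $\sigma\diamond\pi^F$, so $f_1(s_1,1)=V^{\sigma\diamond\pi^F}(g)$. By (1) and induction, $v_h(z)\in(H-h+1)\mathcal G$.

Let $\tilde f_h$ be given by the same formula as $f_h$, with the same $v_h$, but with $\tilde\phi$ replacing $\phi$ in both the policy and the inner product. Then $|\tilde f_h|\le H$. Rounding moves each logit by at most $KL\tau$, so it moves the softmax by at most $2KL\tau$ in $\ell_1$. Therefore
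$$|\tilde f_h-f_h|\le H(2KL+\sqrt d)\tau\le3HKL\tau.$$

Consider the hybrid values
$$X_h=\sum_{t<h}\sum_zy_t(z)^\top g_t+\sum_zy_h(z)^\top v_h(z).$$
They satisfy $X_H=\widehat V^\theta(F,g)$ and $X_1=\tilde f_1(s_1,1)$. For $h\ge2$, equation (2) gives
$$X_h-X_{h-1}=\frac1n\sum_iY_{h,i}-\bar Y_h,$$
where
$$Y_{h,i}=\sum_z\omega_{h,i}(z)\tilde f_h(s_{h,i},z),\qquad\bar Y_h=\mathbb E_{s\sim\nu_{h-1}}\sum_zy_{h-1}(z)^\top u_{h-1}(s)\,f_h(s,z).$$
We have $|Y_{h,i}|\le HM_{h-1}W_{h,i}$. Accounting for the rounding of $u_{h-1}$ and then of $f_h$, Lemma 5 gives
$$|\mathbb E_hY_{h,i}-\bar Y_h|\le M_{h-1}(H\tau+3HKL\tau)\le4M_{h-1}HKL\tau.$$

**Concentration.** The martingale
$$\frac1n\sum_{h\ge2}\sum_i\mathbb 1\{M_{h-1}\le2\}\,(Y_{h,i}-\mathbb E_hY_{h,i})$$
has increments bounded by $4dH/n$ and total conditional variance at most $8dH^3/n$. By Lemma 6, with probability at least $1-2e^{-\lambda}$, its absolute value is at most
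$$4H\sqrt{dH\lambda/n}+4dH\lambda/n\le H2^{-j}/2.$$

When all $M_h\le2$, the rounding errors, including that of $X_1$, sum to at most $8H^2KL\tau=H/(4K)$. This is at most $H2^{-j}/2$ because $2^J\le2K$. So the total error is at most $H2^{-j}$, except with probability $4e^{-\lambda}=1/(K(J+1))$. ∎

### A.2 Proof of Lemma 2

The distributions on $\mathcal G^H$ form a compact convex set in the weak topology. Define
$$\Psi(\rho,\rho')=\sum_TZ_k^T\eta_T\int\Delta_k^T(\rho,g)\,\rho'(\mathrm dg).$$
This function is affine in $\rho'$. It is continuous in $\rho$, because the sum is finite and the integrand defining $\Delta_k^T$ is continuous in $(q,g,g')$ on a compact set. That integrand changes sign when $g$ and $g'$ are exchanged, so $\Psi(\rho,\rho)=0$.

Lemma 7 now gives $\rho^k$ with $\Psi(\rho^k,\rho')\le0$ for all $\rho'$. Taking $\rho'$ to be a point mass shows that step 1 is feasible.

The weights are positive and initially sum to one. By step 1, their sum never increases, so $Z_{K+1}^T\le1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $|\Delta_k^T|\le1$,
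$$\sum_k\Delta_k^T(\rho^k,g^k)\le c_T/\eta_T+\eta_TK.$$
If $c_T\le K/4$, the right side equals $2\sqrt{c_TK}$. Otherwise, the left side is at most $K\le2\sqrt{c_TK}$. The test with the opposite sign gives the matching lower bound. ∎

### A.3 Proof of Lemma 3

Whatever the forecast, $\widetilde V_{h+1}^k$ belongs to the fixed class of functions
$$s\mapsto\min_a\mathrm{clip}_{H-h}\big(\phi(s,a)^\top w-\|\phi(s,a)\|_W\big),\qquad\|w\|\le\sqrt d+HK,\quad0\preceq W\preceq\beta^2I.$$
Two members differ by at most $\|w-w'\|+\|W-W'\|_F^{1/2}$. The log-covering number at scale $1/K$ is therefore $O(d^2\log(2\beta dHK))$.

For $V$ in this class, let $v=\int V\,\mathrm d\psi_h$, so that $\|v\|\le H\sqrt d$. Then
$$\Big\|\Lambda_{k,h}^{-1}\sum_{i<k}\phi_h^iV(s_{h+1}^i)-v\Big\|_{\Lambda_{k,h}}\le\Big\|\sum_{i<k}\phi_h^i\big(V(s_{h+1}^i)-\mathbb P_hV(s_h^i,a_h^i)\big)\Big\|_{\Lambda_{k,h}^{-1}}+\|v\|.$$
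By Lemma 8 and a union bound over $h$, with probability at least $1-\delta/2$ the right side is $O(dH\sqrt{\iota+\log c_\beta})$ for all $k,h,V$. This is at most $\beta$ when $c_\beta$ is large enough. At $h=H$ there is no regression error.

Let $B=\phi(s,a)^\top q_h^k+\mathbb P_h\widetilde V_{h+1}^k(s,a)$. By Cauchy–Schwarz, the argument of the clip in $F_h^k(\phi(s,a))$ lies in $[B-2b_h^k(s,a),B]$. The clip is monotone and 1-Lipschitz, and it fixes $B$ because $|B|\le H-h+1$. This proves (3).

By Azuma's inequality, Cauchy–Schwarz and Lemma 9, with probability at least $1-\delta/2$, every $h$ satisfies
$$\sum_k\mathbb E_{\pi^k}\|\phi(s_h,a_h)\|_{\Lambda_{k,h}^{-1}}\le\sqrt{2dK\log(1+K)}+\sqrt{2K\log(2H/\delta)}\le3\sqrt{dK\iota}.$$
This proves (4). ∎

## Appendix B. Proof of Theorem 2

We force the learner's actions to reveal which of $N$ time intervals the episode belongs to. A swap rule can then fit random noise separately on each interval.

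**The MDP.** Write $S=2^r$, $m=2^t$ and $A=2^c$, so that $H=r+t+1$ and $D=r+t+c-1$. Actions are strings in $\{0,1\}^c$. At each of the first $r+t$ steps, only the first bit of the action matters. At the last step, all $c$ bits matter. An episode thus produces $D+1$ bits. The state is a register in $\{0,1\}^r$, initially zero, which records the first $r$ of them.

In episode $k$, setting bit $i$ to one costs $w_i^k$, where $\sum_i|w_i^k|\le1$. Take
$$\phi(s,a)=\big(e_{s,a_1}/\sqrt2,\ a/\sqrt{2c}\big),$$
where $e_{s,a_1}\in\mathbb R^{2S}$ is a standard basis vector, and pad with zeros to dimension $d=4S+2c$. Then $\|\phi\|\le1$, the loss vectors have norm at most $\sqrt{2c}$, and $\|\int f\,\mathrm d\psi_h\|\le\sqrt{4S}$ when $\|f\|_\infty\le1$. So Definition 1 holds.

A rule with memory $m$ can know all earlier bits. It reads the first $r$ from the state, stores the next $t$, and sees the last $c$ together.

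**The losses.** Split the episodes into $N$ phases of length $B=K/N$, labeled by $x\in\{0,1\}^D$ in lexicographic order. Let $\gamma=1/(24D)$, and let $\xi_k$ be independent uniform signs. In phase $x$, set
$$w_i^k=\begin{cases}4\gamma^{i+1}&\text{if }x_i=0,\\-\gamma^i&\text{if }x_i=1,\end{cases}\quad(i\le D),\qquad w_{D+1}^k=\xi_k/2.$$

Let $R$ be the supremum of $\mathbb E[\mathrm{Swap}_m]$ over fixed loss sequences. We may assume $R\le\sqrt{NK}$. The adversary can set all losses to zero after any episode. Hence *every fixed rule has expected gain at most $R$ on every initial segment of our sequence*.

For a string $v$, let $I_v$ be the interval of episodes whose phase begins with $v$. Let $p_k(v)$ be the probability that the bits produced by $\pi^k$ begin with $v$.

For $1\le i=|v|\le D$, let $\sigma_v$ flip bit $i$ when the first $i$ recommended bits equal $v$, and change nothing else. It fires with probability $p_k(v)$. Flipping a bit may change later recommendations, but bits $i+1,\dots,D$ affect the loss by at most $2\gamma^{i+1}$. The last bit contributes zero in expectation, because $\xi_k$ is independent of $\pi^k$. Ignoring that bit, each firing gains at least
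$$(2v_i-1)w_i^k-2\gamma^{i+1}. \tag{5}$$

**The learner is rarely early.** Define
$$E(v)=\mathbb E\sum_{k<\min I_v}p_k(v),\qquad\alpha(u)=\mathbb E\sum_{k\in I_{u0}}p_k(u1),\qquad\alpha'(u)=\mathbb E\sum_{k\in I_{u1}}p_k(u0).$$
Let $|u|=i-1$, and evaluate $\sigma_{u1}$ at the end of $I_{u0}$. By (5), a firing gains at least $2\gamma^{i+1}$ inside $I_{u0}$, and at least $-2\gamma^i$ before it. Thus
$$2\gamma^{i+1}\alpha(u)\le R+2\gamma^iE(u).$$
It follows that
$$E(u1)\le E(u)+\alpha(u)\le\frac2\gamma E(u)+\frac R{2\gamma^{i+1}}.$$
Also $E(u0)\le E(u)$ and $E(\varnothing)=0$. By induction, $E(v)\le3^{|v|}\gamma^{-|v|-1}R$. Since $\alpha(u)\le E(u1)$, every $E(v)$ and every $\alpha(u)$ is at most
$$E^\star:=(72D)^{D+1}R\le\frac K{12N},$$
where the inequality uses $R\le\sqrt{NK}$ and the assumption on $K$.

**The learner is rarely late.** Evaluate $\sigma_{u0}$ at the end of $I_u$. By (5), a firing gains at least $\gamma^i/2$ inside $I_{u1}$, and at least $-6\gamma^{i+1}$ before it. The expected number of earlier firings is at most $|I_u|/2+E(u)$. Therefore
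$$\alpha'(u)\le2R\gamma^{-i}+6\gamma|I_u|+12\gamma E(u)\le6\gamma|I_u|+2E^\star.$$

**The bits reveal the phase.** Let $\kappa_x=\frac1B\mathbb E\sum_{k\in I_x}p_k(x)$. Classify each mismatch between the phase and the first $D$ bits by their longest common prefix $u$. There are fewer than $N$ such prefixes, and $\sum_{|u|<D}|I_u|=DK$. Hence
$$K-B\sum_x\kappa_x=\sum_{|u|<D}\big(\alpha(u)+\alpha'(u)\big)\le3NE^\star+6\gamma DK\le K/2.$$
The average of the $\kappa_x$ is therefore at least $1/2$.

**Concluding the proof.** Let $G_x=\sum_{k\le K}p_k(x)\xi_k$. Consider the rule that leaves the first $D$ bits unchanged and, when they equal $x$, sets the last bit to $\mathbb 1\{G_x<0\}$. Its loss on the last bit is $\frac12\sum_x\min\{G_x,0\}$. The learner's loss on that bit has mean zero, as does each $G_x$. Thus
$$R\ge\frac14\sum_x\mathbb E|G_x|.$$

Let $G_x'=\sum_{k\in I_x}p_k(x)\xi_k$. This is a difference of two partial sums of the martingale that ends at $G_x$, so $\mathbb E|G_x'|\le2\,\mathbb E|G_x|$. Its second moment is
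$$\mathbb E(G_x')^2=\mathbb E\sum_{k\in I_x}p_k(x)^2\ge B\kappa_x^2.$$
After $\ell$ increments, the next increment raises the fourth moment by at most $6\ell+1$. So $\mathbb E(G_x')^4\le3B^2$, and Hölder's inequality gives
$$\mathbb E|G_x'|\ge\frac{\big(\mathbb E(G_x')^2\big)^{3/2}}{\big(\mathbb E(G_x')^4\big)^{1/2}}\ge\kappa_x^3\sqrt{B/3}.$$
By convexity, $\sum_x\kappa_x^3\ge N/8$. Therefore
$$R\ge\frac{N\sqrt B}{64\sqrt3}=\frac{\sqrt{SAmK}}{64\sqrt6}>\frac{\sqrt{SAmK}}{160}.\qquad∎$$

## Appendix C. Auxiliary Lemmas

**Lemma 6 (Freedman, 1975).** Consider a martingale that starts at zero, has increments bounded by $b$ in absolute value, and has total conditional variance at most $v$ almost surely. For $\lambda>0$, with probability at least $1-2e^{-\lambda}$, its absolute value never exceeds $\sqrt{2v\lambda}+b\lambda$.

**Lemma 7 (Fan, 1972).** Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Psi:X\times X\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second, with $\Psi(x,x)\le0$ for all $x$. Then some $x\in X$ satisfies $\Psi(x,y)\le0$ for all $y\in X$.

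**Lemma 8 (Jin et al., 2020, Lemma D.4).** Let $(s_i)$ be adapted to a filtration $(\mathcal F_i)$, and let $(\phi_i)$ be predictable with $\|\phi_i\|\le1$. Put $\Lambda_k=I+\sum_{i\le k}\phi_i\phi_i^\top$. Let $\mathcal V$ be a class of functions bounded by $H$, with sup-norm covering number $\mathcal N_\varepsilon$. With probability at least $1-\delta$, for all $k$ and all $V\in\mathcal V$,
$$\Big\|\sum_{i\le k}\phi_i\big(V(s_i)-\mathbb E[V(s_i)\mid\mathcal F_{i-1}]\big)\Big\|_{\Lambda_k^{-1}}^2\lesssim H^2\Big(d\log(k+1)+\log\frac{\mathcal N_\varepsilon}\delta\Big)+k^2\varepsilon^2.$$

**Lemma 9 (Lattimore and Szepesvári, 2020, Lemma 19.4).** If $\|\phi_k\|\le1$ and $\Lambda_k=I+\sum_{i<k}\phi_i\phi_i^\top$, then $\sum_{k\le K}\|\phi_k\|_{\Lambda_k^{-1}}^2\le2d\log(1+K)$.
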